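# A Short Convergence Proof for the Kort–Bertsekas Penalty Function Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1972 Kort and Bertsekas introduced a class of multiplier methods for differentiable convex programs. They showed that if the iterates are bounded, each limit point with feasible primal part is an optimal solution and Lagrange multiplier pair. We give a short, self-contained proof of this theorem, in which a single passage to the limit yields both complementary slackness and minimization of the Lagrangian. The proof needs neither bounded iterates nor a constraint qualification. It also covers penalty parameters that vary arbitrarily in a bounded set of positive numbers. An example with one of the original penalty functions shows that the feasibility hypothesis cannot be omitted.

## I. Introduction

The multiplier methods of Hestenes [2] and Powell [3] alternate an unconstrained minimization with a correction of the Lagrange multipliers, so that the penalty need not grow without bound. Kort and Bertsekas [1] treated inequality constraints by a smooth penalty and a multiplicative correction. Their class contains what is now called the exponential method of multipliers. Their main theorem [1, Proposition 4] states that, for a convex program, the feasible limit points of a bounded sequence of primal and dual iterates are optimal.

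The proof in [1] uses two dual functionals, one for the given problem and one for a transformed problem. It first shows that their values interlace. It then extracts a second convergent subsequence from the successors of the first, and proves by contradiction that the two multiplier limits agree. Limits with a zero component require a separate case.

Later work treats the iteration as a proximal method for the dual problem; see Tseng and Bertsekas [4], Iusem, Svaiter and Teboulle [5], Polyak and Teboulle [6], and the survey [7]. For restricted classes of penalties this gives stronger conclusions, such as dual convergence and optimality of averaged primal iterates. The shortest route to the theorem of [1] that we know from this literature has four steps:

1. The dual values increase.
2. They are bounded by weak duality, so their increments tend to zero.
3. An estimate of the increments gives asymptotic complementary slackness.
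4. Successive multipliers therefore have the same limit along the chosen subsequence, and the optimality condition of the subproblem can be passed to that limit.

(This summary of [4]–[6] rests on their abstracts and on our recollection of the arguments.)

The proof given here keeps the first step and replaces the other three by one limit. We write the dual value at the new multiplier as an explicit continuous function $M$ of the *preceding* primal and dual pair. This function lies above the Lagrangian and touches it exactly where complementary slackness holds. At a limit point it turns out to lie below every value of the Lagrangian at the limiting multiplier, and the theorem follows at once. No dual functional, conjugate function, second subsequence or case distinction is needed.

Two ingredients are not new. The ascent property, together with the gradient identity behind it, is due to [1]. The use of a continuous monotone quantity to identify limit points is familiar from Zangwill [8]. Our contribution is the way they are combined. No result from the references is used in the proof.

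In Section II we state the algorithm, prove the theorem, and extend it to variable parameters. In Section III, which is not needed for the proof, we show that the feasibility hypothesis is essential.

## II. The Basic Algorithm

We are concerned with the problem

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

in which $f_0,\dots,f_m:R^n\to R$ are convex and differentiable. Its Lagrangian is

$$L(x,\lambda)=f_0(x)+\sum_{i=1}^m\lambda_i f_i(x).$$

We call $(\bar x,\bar\lambda)$ an *optimal solution and Lagrange multiplier pair* if $\bar x$ solves (1), $\bar\lambda\ge0$, $\bar\lambda_if_i(\bar x)=0$ for all $i$, and $\bar x$ minimizes $L(\cdot,\bar\lambda)$ over $R^n$. In [1] it is also assumed that (1) has a strictly feasible point and a nonempty bounded solution set. These assumptions are not used in this section.

The penalty functions of [1] are the functions $\phi:R\to R$ with

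$$\phi''>0,\quad \phi(0)=0,\quad \phi'(0)=1,\quad \lim_{t\to-\infty}\phi(t)=-1,\quad \lim_{t\to\infty}\phi'(t)=\infty .$$

We require only the following weaker property.

**(P)** The derivative $\phi'$ is continuous, positive and strictly increasing, and $\phi'(0)=1$.

The functions of [1] do have a positive derivative. Otherwise $\phi$ would have a tangent of negative slope, and would tend to $+\infty$ as $t\to-\infty$.

For $\varepsilon>0$ put $\phi_\varepsilon(t)=\varepsilon\phi(t/\varepsilon)$. Then $\phi_\varepsilon'(t)=\phi'(t/\varepsilon)$, so $\phi_\varepsilon$ also satisfies (P).

**Algorithm 1:**

*Step 1:* Fix $\varepsilon>0$ and an initial multiplier vector with positive components.

*Step 2:* Let $x^k$ be a minimizer over $R^n$ of

$$f_0(x)+\sum_{i=1}^m\lambda_i^k\phi_\varepsilon[f_i(x)]. \tag{2}$$

*Step 3:* Compute

$$\lambda_i^{k+1}=\lambda_i^k\phi_\varepsilon'[f_i(x^k)],\qquad i=1,\dots,m. \tag{3}$$

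Repeat from Step 2 unless $\lambda^{k+1}=\lambda^k$.

By (P), all the multipliers $\lambda_i^k$ are positive. The following is the main theorem of [1], with its boundedness hypothesis removed.

**Proposition 1:** *Let $\phi$ satisfy (P), and suppose that Algorithm 1 generates an infinite sequence $\{(x^k,\lambda^k)\}$. If $(\bar x,\bar\lambda)$ is a limit point of this sequence and $\bar x$ is feasible, then $(\bar x,\bar\lambda)$ is an optimal solution and Lagrange multiplier pair for (1).*

**Proof:** Define the continuous function

$$M(x,\lambda)=f_0(x)+\sum_{i=1}^m\lambda_i\,\phi_\varepsilon'[f_i(x)]\,f_i(x).$$

By (P), $t<t\phi_\varepsilon'(t)$ for $t\ne0$. Hence for $\lambda\ge0$,

$$L(x,\lambda)\le M(x,\lambda),\quad\text{with equality only if }\lambda_if_i(x)=0\text{ for all }i. \tag{4}$$

By (3), the convex function $L(\cdot,\lambda^{k+1})$ has the same gradient at $x^k$ as the function (2), namely zero. Therefore

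$$M(x^k,\lambda^k)=L(x^k,\lambda^{k+1})\le L(x,\lambda^{k+1})\qquad\forall x\in R^n. \tag{5}$$

Taking $x=x^{k+1}$ and using (4), we see that $M(x^k,\lambda^k)$ is nondecreasing in $k$. A subsequence tends to $M(\bar x,\bar\lambda)$, so the whole sequence does. Now let $k\to\infty$ in (5) through indices for which $\lambda^{k+1}\to\bar\lambda$. This gives

$$M(\bar x,\bar\lambda)\le L(x,\bar\lambda)\qquad\forall x\in R^n. \tag{6}$$

Since $\bar\lambda\ge0$, the choice $x=\bar x$ forces equality in (4). Thus $\bar\lambda_if_i(\bar x)=0$ for all $i$, and (6) becomes

$$f_0(\bar x)=L(\bar x,\bar\lambda)\le L(x,\bar\lambda)\qquad\forall x\in R^n.$$

For feasible $x$ the right side is at most $f_0(x)$. Hence the feasible point $\bar x$ is optimal. Q.E.D.

Feasibility enters only in the last sentence. Every limit point, feasible or not, satisfies complementary slackness and minimizes the Lagrangian.

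Kort and Bertsekas also allow $\varepsilon$ to run through a convergent sequence, possibly a different one for each constraint. They indicate one proof for a positive limit and another for a zero limit. The argument above handles both cases together, and the parameters need not converge.

**Algorithm 2:** Proceed as in Algorithm 1, but at iteration $k$ use a parameter $\varepsilon_{ik}$ for the $i$th constraint in (2) and (3). The parameters may be chosen in any way such that $0<\varepsilon_{ik}\le\varepsilon$ for some fixed $\varepsilon$.

**Proposition 2:** *Proposition 1 holds with Algorithm 2 in place of Algorithm 1.*

**Proof:** Define $M$ using the upper bound $\varepsilon$. Since $\phi'$ is increasing, $t\phi'(t/\varepsilon)\le t\phi'(t/\varepsilon_{ik})$ for every real $t$. The equality in (5) is therefore replaced by $M(x^k,\lambda^k)\le L(x^k,\lambda^{k+1})$. The rest of the proof is unchanged. Q.E.D.

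## III. The Role of Feasibility

As observed in [1], feasibility is automatic when the whole sequence $\{(x^k,\lambda^k)\}$ converges. Indeed, if $f_i(\bar x)>0$, then (3) would drive $\lambda_i^k$ to infinity.

The text of [1] also announces, more broadly, that the multipliers converge to a dual solution. For the exponential penalty this is known [4]. For the whole class it is false, as we now show using the penalty of [1, equation (9)]:

$$\phi(t)=t+t^2\quad(t\ge0),\qquad \phi(t)=\frac{t}{1-t}\quad(t<0). \tag{7}$$

**Proposition 3:** *There is a problem (1) with $n=m=3$, a strictly feasible point and a nonempty bounded solution set, for which the following holds. Algorithm 1, with the penalty (7), $\varepsilon=1$ and a suitable initial multiplier, generates an infinite bounded sequence. No limit point of $\{x^k\}$ is feasible, and $\{\lambda^k\}$ converges to a vector that is not a Lagrange multiplier.*

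**Proof:** Take $f_i(x)=x_i$ for $i=1,2,3$, so that $(-1,-1,-1)$ is strictly feasible. We prescribe the iterates first and then construct $f_0$. For $k\ge1$ let

$$x^k=(-1/k,\,4,\,-3)\quad(k\text{ odd}),\qquad x^k=(-1/k,\,-3,\,4)\quad(k\text{ even}).$$

Define $\lambda^k$ by (3), starting from $\lambda^1=(1,\delta,\delta)$ with $\delta>0$. Since $\phi'(-1/k)=k^2/(k+1)^2$, $\phi'(4)=9$ and $\phi'(-3)=1/16$, we have

$$\lambda_1^k=k^{-2},\qquad 0<\lambda_2^k,\lambda_3^k\le16\,\delta\,(3/4)^k .$$

In particular $\lambda^k\to0$.

Put $d^k=\lambda^k-\lambda^{k+1}$. Then $\sum_k\|d^k\|<\infty$, and $d_1^k\ge k^{-3}$ for $k\ge2$. For $1\le j<k\le l$ we have $x_1^l-x_1^j\ge k^{-2}$, while the other two coordinates of $x^l-x^j$ have absolute value at most 7. Hence

$$\langle d^k,x^l-x^j\rangle\ge k^{-5}-224\,\delta\,(3/4)^k .$$

Fix $\delta$ so small that the right side is positive for every $k\ge2$. Then

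$$a_k:=\max_{j<k}\langle d^k,x^j\rangle\;<\;b_k:=\inf_{l\ge k}\langle d^k,x^l\rangle\qquad(k\ge2).$$

Let $h_k$ be the nonnegative convex $C^1$ function that vanishes on $[b_k,\infty)$ and whose derivative is $-1$ on $(-\infty,a_k]$ and affine on $[a_k,b_k]$. The compact convex set

$$S=\{x:\ -1\le x_1\le0,\ \ -3\le x_2\le4,\ \ x_2+x_3=1\}$$

contains every $x^k$. Define

$$f_0(x)=\operatorname{dist}(x,S)^2+\sum_{k\ge2}h_k(\langle d^k,x\rangle).$$

The point $p=(0,4,-3)\in S$ is a limit point of $\{x^k\}$, so $\langle d^k,p\rangle\ge b_k$ and every term vanishes at $p$. The $k$th term of the series has gradient of norm at most $\|d^k\|$. Thus the series and its gradient series converge locally uniformly, and $f_0$ is convex, continuously differentiable and nonnegative, with $f_0(p)=0$. Moreover $f_0(x)\to\infty$ as $\|x\|\to\infty$, so the solution set of (1) is nonempty and bounded.

By the choice of $a_k$ and $b_k$,

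$$\nabla f_0(x^j)=-\sum_{k>j}d^k=-\lambda^{j+1}.$$

In view of (3), this says that the gradient of the function (2) at iteration $j$ vanishes at $x^j$. That function is strictly convex, so $x^j$ is its unique minimizer. Algorithm 1 therefore generates exactly the prescribed sequence.

The limit points $(0,4,-3)$ and $(0,-3,4)$ of $\{x^k\}$ are infeasible. Finally, every feasible $x$ has $x_2+x_3\le0$, and so $f_0(x)\ge\operatorname{dist}(x,S)^2\ge1/2$. But $\min_xL(x,0)=f_0(p)=0$. Hence $\lim\lambda^k=0$ is not a Lagrange multiplier. Q.E.D.

The feasibility hypothesis thus cannot be dropped from Proposition 1, even under all the other assumptions of [1] and even if only the conclusion about the multiplier is wanted.

## IV. References

1. Kort, B.W. and Bertsekas, D.P., "A New Penalty Function Method for Constrained Minimization," Proc. 1972 IEEE Conference on Decision and Control, New Orleans, Paper WP4-3.
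2. Hestenes, M.R., "Multiplier and Gradient Methods," J. Optimization Theory Appl., Vol. 4, 1969, pp. 303–320.
3. Powell, M.J.D., "A Method for Nonlinear Constraints in Minimization Problems," in Optimization, R. Fletcher (ed.), Academic Press, 1969, pp. 283–298.
4. Tseng, P. and Bertsekas, D.P., "On the Convergence of the Exponential Multiplier Method for Convex Programming," Math. Programming, Vol. 60, 1993, pp. 1–19.
5. Iusem, A.N., Svaiter, B.F. and Teboulle, M., "Entropy-Like Proximal Methods in Convex Programming," Math. Oper. Res., Vol. 19, 1994, pp. 790–814.
6. Polyak, R. and Teboulle, M., "Nonlinear Rescaling and Proximal-Like Methods in Convex Optimization," Math. Programming, Vol. 76, 1997, pp. 265–284.
7. Polyak, R.A., "The Legendre Transform in Modern Optimization," arXiv:1605.07897, 2016.
8. Zangwill, W.I., Nonlinear Programming: A Unified Approach, Prentice-Hall, 1969.
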